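# Data-driven robust output regulation for linear parabolic systems with large spatially varying uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust output regulation is studied for a boundary controlled, possibly unstable reaction–diffusion equation with an in-domain output. The data-driven regulator of Deutscher and Zimmer is guaranteed to work for sufficiently small identification errors. Here the reaction coefficient, the Robin coefficients and the Lipschitz diffusion coefficient $\rho$ may be uncertain up to an arbitrary known bound $M$, provided that $L=\int_0^1\rho^{-1/2}$ is known within a tolerance depending on $M$. For a compact family of this kind and given signal frequencies, a common finite-dimensional linear regulator exists if and only if zero is not a signal frequency or all transfer function numerators have the same strict sign at the origin. Finitely many point sensors suffice. The restriction on $L$ cannot be dropped: if $L$ ranges over an interval and $M$ is large, no finite-dimensional linear time-invariant state feedback stabilizes all plants. Under excitation, separation and non-resonance assumptions, Hankel-DMD supplies the design data from finitely many samples, taken late enough and with small enough noise. The asymptotic tracking error is then at most linear in the noise and the neglected modes.

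## 1 Introduction

A robust regulator achieves tracking and disturbance rejection for every plant that it stabilizes. The amount of data needed for its design therefore depends on how large this set of plants can be made. Deutscher and Zimmer [1] combine the Koopman framework for PDEs [2] with the backstepping regulator of [3]. They identify four constant parameters and the disturbance frequencies by Hankel-DMD, which is exact for noise-free data containing finitely many modes [1, Th. 6]. They then prove stability for sufficiently small parameter errors and regulation for non-destabilizing perturbations [1, Ths. 11, 12]. Identification with spatially varying coefficients or noise is left open. The finite-dimensional regulators of [4] and [5] likewise start from a known model. Large uncertainty is usually handled by nonlinear adaptive controllers [6]. The recovery of parabolic eigenvalues in the presence of neglected modes is analysed in [7], without a regulator design.

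This paper replaces the smallness assumption in [1] by a necessary and sufficient condition. Only one plant parameter, the *diffusion length* $L$, has to be accurate. The remaining uncertainty may have any prescribed size, subject to one sign condition if zero is a signal frequency (Theorem 7). The plants may have different numbers of unstable poles and zeros. Accurate knowledge of $L$ is indispensable, even with state feedback (Theorem 9). As a consequence, a regulator for spatially varying coefficients with known bounds can be designed from finitely many sufficiently exciting, slightly noisy samples, and no inverse Sturm–Liouville problem has to be solved (Theorem 10).

Several classical ideas are used. The inner loop adapts the high-gain stabilization of minimum-phase families [8, 9] (see [10] for infinite-dimensional systems of relative degree one) to the flat output $x(0,t)$ [11], which has infinite relative degree. Each outer loop is a low-gain internal model as in [12, 13]. Nesting such loops along the spatial domain removes the usual need to know the phase of the plant. The sign condition follows from a parity argument in the spirit of [14]. Theorem 9 is an analogue of the finite delay margin in [15]; see [16] for limitations of linear state feedback in finite dimensions. The use of late samples goes back to Hadamard [17, Ch. 7].

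Section 2 states the problem and Section 3 collects spectral estimates. Section 4 extracts the design quantities from data. The feedback loops are constructed in Section 5, and Section 6 contains the main results. An example follows in Section 7.

*Notation.* $\mathbb C_+$ is the closed right half-plane, powers are principal values, and $\alpha^+=\max(\alpha,0)$. Dots and primes denote derivatives in $t$ and $z$. The positive constants $c,C$ may change from line to line.

## 2 Problem formulation

Consider
$$
\begin{aligned}
\dot x&=\rho(z)x''+a(z)x+g_1^\top(z)d,\qquad z\in(0,1),\\
x'(0)&=q_0x(0)+g_2^\top d,\qquad x'(1)=q_1x(1)+u+g_3^\top d,\\
y&=x(z_0)+g_4^\top d,\qquad \eta=\operatorname{col}(\eta_0,\eta_1)=\operatorname{col}(x(0),x(1))+G_5d .
\end{aligned}\tag{1}
$$
The point $z_0\in(0,1)$ is known. The initial state in $L_2(0,1)$, the function $g_1\in L_2$ and $g_2,g_3,g_4,G_5$ are unknown.

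A *plant* is a tuple $p=(\rho,a,q_0,q_1)$ with continuous $\rho>0$ and $a\in L_\infty$. For $M\in\mathbb N$, let $\mathcal P_M$ consist of the plants with Lipschitz $\rho$ and
$$
M^{-1}\le\rho\le M,\qquad |\rho'|,\ |a|,\ |q_0|,\ |q_1|\le M .
$$
With the uniform topology for $\rho$ and the weak\* topology for $a$, this set is compact and metrizable. Put
$$
\ell(z)=\int_0^z\rho(\zeta)^{-1/2}\,d\zeta,\qquad L(p)=\ell(1).
$$

For a finite set $\Omega=-\Omega\subset\mathbb R$ and $\nu\in\mathbb N$, let $\mathcal S(\Omega,\nu)$ denote the signals $\sum_{\omega\in\Omega}P_\omega(t)e^{i\omega t}$ with polynomials $P_\omega$ of degree less than $\nu$. The reference is $r$, and $e_y=y-r$.

A *controller* is a real finite-dimensional system
$$
\dot\varpi=A\varpi+Bw,\qquad u=k_1^\top\varpi+k_2^\top w,\qquad w=\operatorname{col}(\mathcal Cx,y,\eta,r),\tag{2}
$$
where $\mathcal C$ is a finite collection of bounded linear functionals on $C[0,1]$. This includes the state feedback regulator of [1]. A controller *stabilizes* $p$ if the closed loop with $d=0$, $r=0$ is exponentially stable in the norm $|\varpi|+\|x\|_{L_2}$. It *regulates* $p$ if, in addition, $e_y(t)\to0$ for all initial states, all $g_j,G_5$ and all $d,r\in\mathcal S(\Omega,\nu)$.

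The data are recorded with $u\equiv0$. With $\xi=\operatorname{col}(y,\eta)$, they are real vectors $\xi_k$ satisfying
$$
|\xi_k-\xi(t_0+kt_s)|\le\varepsilon,\qquad k=0,\dots,2n-1.\tag{3}
$$
Noise is considered only in these recorded data.

## 3 Koopman operator model

Let $\phi=\phi_p(z,s)$ solve $\rho\phi''+a\phi=s\phi$ with $\phi(0)=1$, $\phi'(0)=q_0$, and put
$$
\Delta_p(s)=\phi'(1,s)-q_1\phi(1,s),\qquad N_p(s)=\phi(z_0,s).
$$
The transfer function from $u$ to $y$ is $N_p/\Delta_p$. The zeros $\lambda_0>\lambda_1>\dots$ of $\Delta_p$ are the eigenvalues of the plant.

Suppose that $u\equiv0$, $d\in\mathcal S(\Omega_d,1)$, and no $\lambda_j$ lies in $i\Omega_d$. Subtracting the harmonic response and expanding the remainder in eigenfunctions gives, for $t>0$,
$$
\xi(t)=\sum_{\omega\in\Omega_d}m_\omega e^{i\omega t}+\sum_{j\ge0}c_j\operatorname{col}\big(N_p(\lambda_j),1,\phi(1,\lambda_j)\big)e^{\lambda_jt}.\tag{4}
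$$
The exponents are the Koopman eigenvalues, and the coefficient vectors are the Koopman modes of $\xi$ (cf. [1, 2]).

**Lemma 1 (Spectral estimates).** *The following hold on $\mathcal P_M$, with constants depending only on $M$.*

*(a) $\phi$ and $\phi'$ are continuous in $(p,z,s)$ and entire in $s$. Moreover, $\phi(z,s)\ne0$ for $s\notin\mathbb R$.*

*(b) $|\phi(z,k^2)|\le Ce^{\ell(z)\operatorname{Re}k}$ for $\operatorname{Re}k\ge0$. For $s\in\mathbb C_+$ with $|s|\ge1$,*
$$
\Delta_p(s)=\sqrt s\,e^{L\sqrt s}\Big(\tfrac12(\rho(0)\rho(1))^{-1/4}+O(|s|^{-1/2})\Big).
$$

*(c) $|\lambda_j+(\pi j/L)^2|\le C(1+j)$.*

**Proof.** (a) The function $\phi$ is the unique solution of
$$
\phi(z)=1+q_0z+\int_0^z(z-\zeta)\frac{s-a(\zeta)}{\rho(\zeta)}\phi(\zeta)\,d\zeta .
$$
It is entire in $s$ and bounded in $W^{2,\infty}$ for bounded $s$. Along a convergent sequence of pairs $(p,s)$, the solutions are therefore precompact in $C^1$, and every limit solves the limiting equation. This proves continuity. If $\phi(z,s)=0$, then $s$ is an eigenvalue of a self-adjoint problem on $[0,z]$ and hence real.

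(b) By (a), only $|k|\ge1$ needs attention. Put $b=\rho^{-1/2}$, $\beta=b'/(2b)$ and $w_\pm=e^{-k\ell}(b^{1/2}\phi\pm b^{-1/2}\phi'/k)$. Then
$$
w_+'=\beta w_--R,\qquad w_-'=-2kb\,w_-+\beta w_++R,\qquad R=\frac{ab}{2k}(w_++w_-).
$$
Since $\operatorname{Re}k\ge0$, variation of constants and Gronwall's inequality give $w_\pm=O(1)$. This is the first estimate.

If $k^2\in\mathbb C_+$, then $\operatorname{Re}k\ge|k|/\sqrt2$. The second equation gives $w_-(z)=O(e^{-c|k|z}+|k|^{-1})$, and the first then gives $w_+(1)=b(0)^{1/2}+O(|k|^{-1})$. Insert these into $\phi'(1)=\frac k2b(1)^{1/2}e^{kL}(w_+(1)-w_-(1))$.

(c) For $k=i\alpha$ with $\alpha\ge1$, the function $v=e^{k\ell}w_+$ does not vanish and $e^{k\ell}w_-=\bar v$. Hence $(\arg v)'=\alpha b+O(1)$. The argument passes $\pi/2$ modulo $\pi$ exactly at the zeros of $\phi$, and always upwards. So $\phi(\cdot,-\alpha^2)$ has $\alpha L/\pi+O(1)$ zeros in $(0,1)$.

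The $j$-th eigenfunction has $j$ zeros, which gives $\sqrt{-\lambda_j}=\pi j/L+O(1)$ if $\lambda_j\le-1$. If $\lambda_j>-1$, then $j\le C$ by Sturm comparison and $\lambda_j\le C$ by (b). ∎

## 4 Data-driven Koopman modal analysis

### 4.1 Hankel-DMD

The algorithm is that of [1]. Form $H=[\xi_{j+k}]_{j,k=0}^{n-1}$ and $h=\operatorname{col}(\xi_n,\dots,\xi_{2n-1})$, and put $\hat f=-H^\dagger h$. The nodes $\hat\mu_j$ are the roots of $\hat P(\mu)=\mu^n+\sum_{k<n}\hat f_k\mu^k$. The modes $\hat m_j$ solve $\sum_j\hat m_j\hat\mu_j^k=\xi_k$ for $k<n$.

**Lemma 2 (Perturbed Hankel-DMD).** *Let $\mu_1,\dots,\mu_n\in\mathbb C$ be distinct and $m_1,\dots,m_n\in\mathbb C^3$ nonzero. There are $c,C$, depending only on these, with the following property. If $b_j\neq0$ and*
$$
\Big|\xi_k-\sum_{j=1}^nb_jm_j\mu_j^k\Big|\le\bar\varepsilon\le c\min_j|b_j|,\qquad k<2n,
$$
*then the nodes are simple and can be numbered so that*
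$$
|\hat\mu_j-\mu_j|+|\hat m_j/b_j-m_j|\le C\bar\varepsilon/|b_j|.
$$

**Proof.** Let $V=[\mu_j^k]_{j,k}$ and $\Lambda=\operatorname{diag}(b_j)$, and let $Q$ have the columns $\operatorname{col}(m_j\mu_j^k)_{k<n}$. Then $V$ is invertible and $Q$ has full column rank. Moreover $H=\hat Q\Lambda V$ with $\hat Q-Q=O(\bar\varepsilon/\min|b_j|)$. For small $c$ it follows that $H^\dagger=V^{-1}\Lambda^{-1}\hat Q^\dagger$ with bounded $\hat Q^\dagger$.

Let $f$ contain the lower coefficients of $\prod_j(\mu-\mu_j)$. Then $Hf+h=O(\bar\varepsilon)$ and
$$
V(\hat f-f)=-\Lambda^{-1}\hat Q^\dagger(Hf+h).
$$
The $j$-th row reads $\hat P(\mu_j)=O(\bar\varepsilon/|b_j|)$. Also $\hat f-f$ is small, so $\hat P$ has one simple root near each $\mu_j$ and $|\hat\mu_j-\mu_j|\le C|\hat P(\mu_j)|$.

Let $l_j$ be the Lagrange basis polynomials for the nodes $\hat\mu_j$. Then $\hat m_j=\sum_kb_km_kl_j(\mu_k)+O(\bar\varepsilon)$ and $l_j(\mu_k)=\delta_{jk}+O(\bar\varepsilon/|b_k|)$. Hence $\hat m_j=b_jm_j+O(\bar\varepsilon)$. ∎

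### 4.2 Recovery of the numerator

By (4), the ratio of the first two entries of a plant mode is $N_p(\lambda_j)$. Interpolating these ratios recovers $N_p$ without reconstructing the coefficients.

**Lemma 3 (Interpolation).** *Let $p\in\mathcal P_M$ and $I\subset\{0,\dots,n+M\}$ with $|I|\ge n-2M^2-2$. Let $N_I$ be the Lagrange polynomial of $N_p$ at the points $\lambda_j$, $j\in I$. For large $n$,*
$$
|N_p(s)-N_I(s)|\le Ce^{-cn},\qquad |s|\le2M .
$$
*The constants and the threshold for $n$ depend only on $M$ and $z_0$.*

**Proof.** There is $\theta<1$ with $\ell(z_0)/L\le\theta$ on $\mathcal P_M$. Choose $\alpha\in(0,1/3)$ with $2\arctan(1/\alpha)>\theta\pi$. Let $v$ run along the polygon with vertices $-2i$, $\alpha-2i$, $\alpha+2i$, $2i$, and put $R=\pi n/L$. Then $\sigma=R^2v^2$ describes a closed curve. For large $n$ it encloses all nodes and the disc $|s|\le2M$. With $\Pi(s)=\prod_{j\in I}(s-\lambda_j)$, Hermite's formula gives
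$$
N_p(s)-N_I(s)=\frac1{2\pi i}\oint\frac{\Pi(s)N_p(\sigma)}{\Pi(\sigma)(\sigma-s)}\,d\sigma .
$$

Lemma 1(c) implies $\lambda_j/R^2=-(j/n)^2+O(1/n)$ and $|s-\lambda_j|/R^2\le((j+C)/n)^2$. Riemann sums therefore yield, uniformly on the curve,
$$
\frac1n\ln\Big|\frac{\Pi(\sigma)}{\Pi(s)}\Big|\ge U(v)-o(1),\qquad U(v)=\int_{-1}^1\ln\frac{|v-it|}{|t|}\,dt .
$$
Lemma 1(b) gives $|N_p(\sigma)|\le Ce^{\theta\pi\alpha n}$.

On the vertical side, $U$ is smallest at $v=\alpha$, where
$$
U(\alpha)=\ln(1+\alpha^2)+2\alpha\arctan(1/\alpha)>\theta\pi\alpha .
$$
On the horizontal sides, $|v^2+t^2|\ge4-t^2\ge3$, so $U\ge\ln3>\pi\alpha$. Since $\oint|d\sigma|/|\sigma-s|=O(1)$, the claim follows. ∎

## 5 Regulator design

For $d=0$, $r=0$, the controller (2) has the transfer behaviour $u=K(s)x$. Here $K$ is proper and rational with values in the dual of $C[0,1]$. Let $D(s)=\det(sI-A)$, so that $DK$ is a polynomial, and put
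$$
\chi_p(s)=D(s)\big(\Delta_p(s)-K(s)\phi_p(\cdot,s)\big).\tag{5}
$$

**Lemma 4 (Closed-loop system).** *A controller stabilizes a plant $p$ if and only if $\chi_p$ has no zero in $\mathbb C_+$. In that case, for $d,r\in\mathcal S(\Omega,\nu)$, every solution approaches a steady state of class $\mathcal S(\Omega,\nu)$ in the norm $|\varpi|+\|x\|_{H^1}$. If a plant $p\in\mathcal P_M$ is stabilized, then $\chi_p>0$ on $[0,\infty)$.*

**Proof.** Equip $L_2$ with the weight $1/\rho$. The closed loop is given by a form on the space $\mathcal V$ of pairs $(\varpi,x)$ with $x\in H^1$. This form is $\int x'\overline{\tilde x'}$ plus terms bounded by $C(|\varpi|+\|x\|_\infty)(|\tilde\varpi|+\|\tilde x\|_\infty)$. Since $\|x\|_\infty^2\le\gamma\|x'\|^2+C_\gamma\|x\|^2$ for every $\gamma>0$, it is closed and sectorial. It thus generates an analytic semigroup with compact resolvent, which maps boundedly into $\mathcal V$ for $t>0$ [19, Chs. VI, IX]. In particular, the eigenvalues decide exponential stability.

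An eigenvector has $x=\alpha\phi_p(\cdot,s)$. The controller equation and the boundary condition at $z=1$ form a square linear system for $(\varpi,\alpha)$ with determinant (5). This proves the criterion.

The signals $d,r$ act as a forcing term in the dual space $\mathcal V^*$. In the stable case the resolvent at $i\omega$ maps $\mathcal V^*$ onto $\mathcal V$. Comparing coefficients gives a particular solution of class $\mathcal S(\Omega,\nu)$, and the difference to any other solution decays in $\mathcal V$.

Finally, $\chi_p$ is real on $[0,\infty)$ and positive for large $s$ by Lemma 1(b). ∎

The first loop stabilizes all plants at once.

**Lemma 5 (Inner loop).** *There is $\delta(M)>0$ such that for every interval $J$ of length $\delta(M)$ there is a stable, proper, real rational $K_0$ with*
$$
\Delta_p+K_0\ne0\ \text{ on }\mathbb C_+,\qquad |\Delta_p|<|K_0|\ \text{ on }i[-M,M]\tag{6}
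$$
*for all $p\in\mathcal P_M$ with $L(p)\in J$.*

**Proof.** First consider the plants of one fixed length $L_*$. Put $\Delta_*(s)=\sqrt{s+1}\,e^{L_*\sqrt{s+1}}$, so that $|\Delta_*|\ge1$ on $\mathbb C_+$, and put $R_p=\Delta_p/\Delta_*$. By Lemma 1 there are $0<b_0\le b_1$ and $s_0\ge M$ such that, on $\mathbb C_+$ and for all these plants,
$$
|R_p|\le b_1,\qquad \operatorname{Re}R_p(s)\ge b_0\quad\text{for }|s|\ge s_0 .
$$
Let $E(s)=2b_1(s_0+1)/(s+1)$. It suffices to achieve
$$
|K_0/\Delta_*-E|<b_0\quad\text{on }\mathbb C_+.\tag{7}
$$
Indeed, (7) gives $|K_0/\Delta_*|>b_1\ge|R_p|$ for $|s|\le s_0$. Since $\operatorname{Re}E\ge0$, it also gives $\operatorname{Re}(R_p+K_0/\Delta_*)>0$ for $|s|\ge s_0$.

Put $E_\gamma=E\exp(-\gamma(s+1)^{3/4})$. As $E$ vanishes at infinity, $\sup|E_\gamma-E|<b_0/2$ for small $\gamma>0$. Because $\operatorname{Re}(s+1)^{3/4}\ge\cos(3\pi/8)|s+1|^{3/4}$, the analytic function $\Delta_*E_\gamma$ tends to zero at infinity in $\mathbb C_+$. In the variable $(1-s)/(1+s)$ it is continuous on the closed unit disc and has real Taylor coefficients. A Fejér mean $K_0$ approximates it within $b_0/2$, which gives (7).

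Now fix $K_0$. It is bounded, while $|\Delta_p(s)|\to\infty$ uniformly on $\mathcal P_M$. So (6) needs to be checked only on a compact set of $s$, and it is an open condition on $p$. The plants violating it form a compact set whose image under $L$ omits $L_*$. Thus $K_0$ works for all lengths in an open interval around $L_*$. Take $\delta(M)$ smaller than a Lebesgue number of the resulting cover of $L(\mathcal P_M)$. ∎

Let $\mathcal P\subset\mathcal P_M$ be closed with $L(\mathcal P)\subset J$. A loop with an external input $v$ is said to have the *regular response* $G_p(z,s)$ if the following two properties hold for $d=0$, $r=0$:

- For $p\in\mathcal P$, $s\in\mathbb C_+$ and each input $ve^{st}$, there is exactly one solution proportional to $e^{st}$, and its PDE state is $G_p(z,s)ve^{st}$.
- $G$ is bounded and continuous on $\mathcal P\times[0,1]\times\mathbb C_+$.

Such a loop has no eigenvalue in $\mathbb C_+$ and is therefore stable. By Lemmas 1 and 5, the feedback
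$$
u=K_0(s)(v-\eta_0)\tag{8}
$$
with a stable realization of $K_0$ has the regular response $T_p\phi_p$, where $T_p=(1+\Delta_p/K_0)^{-1}$. Moreover $\operatorname{Re}T_p>0$ on $i[-M,M]$.

**Lemma 6 (Outer loop).** *Let a loop have the regular response $G$. Let $\zeta\in[0,1]$ and a finite set $\Omega'=-\Omega'$ satisfy $\operatorname{Re}G_p(\zeta,i\omega)>0$ for all $p\in\mathcal P$, $\omega\in\Omega'$. Introduce a new input $\tilde v$ by*
$$
v=\tilde v+\kappa\sum_{\omega\in\Omega'}\varpi_\omega,\qquad \dot\varpi_\omega=i\omega\varpi_\omega+\tilde v-x(\zeta).\tag{9}
$$
*For small $\kappa>0$ the new loop has a regular response $\tilde G$, and*
$$
\tilde G_p(z,i\omega)=G_p(z,i\omega)/G_p(\zeta,i\omega),\qquad\omega\in\Omega'.
$$
*If $0\notin\Omega'$, then $\tilde G_p(z,0)=G_p(z,0)$.*

Equation (9) describes a real system in complex coordinates.

**Proof.** Write $g=G_p(\zeta,s)$ and $Q(s)=\sum_{\omega\in\Omega'}(s-i\omega)^{-1}$. For exponential solutions, (9) with $x(\zeta)=gv$ is a square system for $v$ and the $\varpi_\omega$. Its determinant is
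$$
(1+\kappa Qg)\prod_{\omega\in\Omega'}(s-i\omega).
$$
By compactness there is $\gamma>0$ such that $\operatorname{Re}g>0$ whenever $s\in\mathbb C_+$ is within $\gamma$ of $i\Omega'$. At $s=i\omega$ the determinant is a nonzero multiple of $\kappa g$. At the other points within this distance, $\operatorname{Re}Q\ge0$, so $Qg$ is not a negative real number. On the rest of $\mathbb C_+$, $|Q|\le|\Omega'|/\gamma$, so $|\kappa Qg|<1$ for small $\kappa$.

Hence the determinant has no zero in $\mathbb C_+$. The unique solution is continuous in $(p,s)$ and gives
$$
\tilde G=G\,\frac{1+\kappa Q}{1+\kappa Qg}.
$$
The fraction tends to 1 uniformly at infinity, so $\tilde G$ is bounded. It equals $1/g$ at the poles of $Q$. If $0\notin\Omega'$, symmetry gives $Q(0)=0$. ∎

## 6 Robust output regulation

The following theorem is the main result.

**Theorem 7 (Robust output regulation).** *Let $\Omega=-\Omega\subset[-M,M]$ be finite and $\nu\in\mathbb N$. Let $\mathcal P\subset\mathcal P_M$ be a closed set on which $L$ varies by at most $\delta(M)$. The following are equivalent.*

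*(i) One controller regulates every $p\in\mathcal P$.*

*(ii) Either $0\notin\Omega$, or the numbers $N_p(0)$, $p\in\mathcal P$, are all positive or all negative.*

*If (ii) holds, the controller can be chosen to use only $e_y$, $\eta_0$ and finitely many point values of $x$ in $(0,z_0]$, and to regulate every plant that it stabilizes.*

**Proof.** *(i) implies (ii).* Let $0\in\Omega$, $d=0$ and $r=1$. The steady state is constant, with $x=\alpha\phi_p(\cdot,0)$. In the linear system for $(\varpi,\alpha)$ from Lemma 4, only the column belonging to $\alpha$ depends on $p$, and the right-hand side does not. Cramer's rule gives $\alpha=\alpha_0/\chi_p(0)$ with $\alpha_0$ independent of $p$. Regulation requires $\alpha N_p(0)=1$. Hence $\alpha_0N_p(0)=\chi_p(0)>0$ for all $p\in\mathcal P$.

*(ii) implies (i).* Start from the loop (8) and put $\Omega_*=\Omega\setminus\{0\}$. By Lemma 1(a), $\phi_p(z,i\omega)$ is nonzero and uniformly continuous on $\mathcal P\times[0,1]$ for $\omega\in\Omega_*$. So there are points $0=\zeta_1<\dots<\zeta_l=z_0$ with
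$$
\operatorname{Re}\frac{\phi_p(\zeta_{j+1},i\omega)}{\phi_p(\zeta_j,i\omega)}>0,\qquad p\in\mathcal P,\ \omega\in\Omega_*.\tag{10}
$$

Apply Lemma 6 with $\Omega'=\Omega_*$ successively at $\zeta_1,\dots,\zeta_l$, using $\eta_0$ for $x(0)$. The first application is allowed because $\operatorname{Re}T_p>0$. After the $j$-th, the response at $i\omega$ is $\phi_p(z,i\omega)/\phi_p(\zeta_j,i\omega)$, so (10) allows the next. At the end, the response at $z_0$ equals 1 on $i\Omega_*$ and $T_p(0)N_p(0)$ at $s=0$.

Let $\sigma$ be the common sign in (ii), with $\sigma=1$ if $0\notin\Omega$. Place the filter
$$
W(s)=\frac{s+\sigma\beta}{s+\beta},\qquad 0<\beta<|\omega|\ \text{ for all }\omega\in\Omega_*,
$$
in front of the input. Then $W(0)=\sigma$ and $\operatorname{Re}W>0$ on $i\Omega_*$. The response at $z_0$ now has positive real part on all of $i\Omega$.

Apply Lemma 6 another $\nu$ times, with $\Omega'=\Omega$ and $\zeta=z_0$. This is possible because each application leaves the value 1 at $z_0$ on $i\Omega$. In these loops use $e_y$ for $x(z_0)$, and set the last input to zero. The resulting controller stabilizes all $p\in\mathcal P$.

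It remains to prove regulation for any stabilized plant. Denote the successive inputs of the last $\nu$ loops by $v_0,\dots,v_\nu=0$ and put $f_j=v_j-e_y$. Then (9) reads
$$
\dot\varpi_{j,\omega}=i\omega\varpi_{j,\omega}+f_j,\qquad f_{j-1}=f_j+\kappa_j\sum_{\omega\in\Omega}\varpi_{j,\omega},\qquad f_\nu=-e_y.\tag{11}
$$
Fix $\omega\in\Omega$ and consider the polynomial coefficients of $e^{i\omega t}$ in the steady state. All have degree less than $\nu$ by Lemma 4. Suppose that of $f_j$ is nonzero of degree $m$. Then $\varpi_{j,\omega}$ has degree $m+1$, while $\varpi_{j,\omega'}$ has degree $m$ for $\omega'\ne\omega$. Thus $f_{j-1}$ has degree $m+1$. A nonzero component of $e_y$ would force $f_0$ to have degree at least $\nu$, which is impossible. Hence $e_y(t)\to0$. ∎

**Remark 8.** (a) Suppose that a stable, proper, real rational $W$ is known with $\operatorname{Re}(WN_p)>0$ on $i\Omega$ for all $p\in\mathcal P$. Then the sensors $\zeta_2,\dots,\zeta_l$ can be omitted. Indeed, after the loop at $\zeta_1=0$ the response at $z_0$ is $N_p$ on $i\Omega_*$ and $T_p(0)N_p(0)$ at $0$, so this $W$ can serve as the filter.

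(b) The sensors and gains were chosen using only continuity and compactness. They can therefore be chosen uniformly when $p$, the frequencies and the numerator coefficients of $W$ range over a compact set on which the hypotheses hold and the points of $\Omega\cup\{0\}$ stay separated. ◁

The assumption on $L$ cannot be removed from Theorem 7. The proof of the next result is given in the Appendix.

**Theorem 9 (Uncertain diffusion length).** *For all $0<L_-<L_+$ there is an $M$ such that no controller (2) stabilizes all $p\in\mathcal P_M$ with $L(p)\in[L_-,L_+]$.*

It follows that static state feedback, such as a backstepping law, cannot replace (8) for large $M$, even if $L$ is known exactly. Multiplying $(\rho,a)$ by a constant only rescales time. A static feedback stabilizing all plants in $\mathcal P_{4M}$ of length $L$ would thus stabilize all plants in $\mathcal P_M$ with length in $[L,2L]$.

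For the data-driven design, let $p^*$ be the plant that generated (3), and assume the following.

- **(A1)** $p^*\in\mathcal P_M$, $r\in\mathcal S(\Omega_r,\nu)$ and $d\in\mathcal S(\Omega_d,1)$, where $M,\Omega_r,\nu$ are known and $\Omega_d$ is unknown. The set $\Omega=\Omega_r\cup\Omega_d$ lies in $[-M,M]$, the points of $\Omega\cup\{0\}$ are at least $1/M$ apart, and $0<t_s<\pi/M$.
- **(A2)** If $0\in\Omega$, then $0\in\Omega_r$ and $|N_{p^*}(0)|\ge1/M$. If $0\in\Omega_d$, then no $\lambda_j$ is zero.
- **(A3)** In (4), all $m_\omega$ and at least $n-|\Omega_d|$ of the numbers $c_0,\dots,c_{n+M}$ are nonzero.

Let $I$ consist of the first $n-|\Omega_d|$ indices with $c_j\ne0$, and put $\lambda_*=\min_{j\in I}\lambda_j$. This number is negative for large $n$. Let $\tau(t_0)$ be the supremum over $t\ge t_0$ of the norm of the sum of the plant terms in (4) with $j\notin I$. These terms have exponents below $\lambda_*$, so the smoothing of the semigroup gives $\tau(t_0)=o(e^{\lambda_*t_0})$ as $t_0\to\infty$.

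**Theorem 10 (Data-driven regulation).** *There is $n_0=n_0(M,z_0)$ with the following property. Let $n\ge n_0$ and assume (A1)–(A3). Then there is $c_*>0$, independent of $t_0$ and the noise, such that whenever*
$$
\bar\varepsilon:=\varepsilon+\tau(t_0)\le c_*e^{\lambda_*t_0},\tag{12}
$$
*the data (3) determine two controllers.*

*(a) The first uses only $e_y$ and $\eta_0$, and it stabilizes $p^*$.*

*(b) The second also uses finitely many point values of $x$. It stabilizes every $p\in\mathcal P_M$ with $|L(p)-L(p^*)|\le\delta(2M)/4$ and, if $0\in\Omega$, with $N_p(0)\operatorname{sign}N_{p^*}(0)\ge1/M$.*

*In each of these closed loops,*
$$
\limsup_{t\to\infty}|e_y(t)|\le C\bar\varepsilon,
$$
*where $C$ is independent of $t_0$, the noise, $r$ and the closed-loop initial state. If $\bar\varepsilon=0$ or $\Omega_d\subset\Omega_r$, then $e_y(t)\to0$.*

Condition (12) holds if $t_0$ is large and $\varepsilon$ is then small. The initial state may contain infinitely many modes, and some unstable modes may be absent from the data.

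**Proof.** Apply the Hankel-DMD, put $\hat\lambda_j=t_s^{-1}\ln\hat\mu_j$, and compute three quantities.

1. $\hat L=\pi n/\sqrt{-\hat\lambda_*}$, where $\hat\lambda_*$ is the smallest real $\hat\lambda_j$.
2. After discarding a real $\hat\lambda_j$ of least modulus, $\hat N$ is the polynomial interpolating the ratio of the first two entries of $\hat m_j$ at the remaining real $\hat\lambda_j$.
3. $\hat\Omega$ consists of $\Omega_r$ and those nonzero $\operatorname{Im}\hat\lambda_j$ whose distance from $\Omega_r$ exceeds $1/(2M)$.

The $n$ numbers $e^{i\omega t_s}$, $\omega\in\Omega_d$, and $e^{\lambda_jt_s}$, $j\in I$, are distinct. Lemma 2 applies with the factors $b_j$ equal to $e^{i\omega t_0}$ and $e^{\lambda_jt_0}$, respectively. For small $c_*$, all exponents and mode ratios are therefore as accurate as desired. Since the data are real, the estimates of real nodes and their modes are real. Step 2 removes the node of a constant disturbance if there is one. The disturbance terms have $|b_j|=1$, so $\hat\Omega$ differs from $\Omega$ elementwise by at most $C\bar\varepsilon$. In particular, $\hat\Omega\subset[-2M,2M]$ and $\hat\Omega\cup\{0\}$ is $1/(2M)$-separated.

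Put $\delta=\delta(2M)$. By Lemma 1(a) there is $\gamma\in(0,1/M]$ with $|N_p(i\omega)|\ge\gamma$ for $p\in\mathcal P_M$ and $1/(2M)\le|\omega|\le2M$. Since $|\Omega_d|\le2M^2+1$, one has $\max I=n+O(1)$. Lemmas 1(c) and 3, for large $n_0$ and then small $c_*$, give
$$
|\hat L-L(p^*)|\le\delta/8,\qquad |\hat N-N_{p^*}|\le\gamma/3\ \text{ on }i[-2M,2M].
$$
Let $J$ be the closed interval of length $\delta$ centred at a multiple of $\delta/4$ nearest to $\hat L$. It contains all lengths within $\delta/4$ of $L(p^*)$.

For (b), apply Theorem 7 with the bound $2M$ and the frequencies $\hat\Omega$. The family consists of all $p\in\mathcal P_M$ with $L(p)\in J$ and, if $0\in\Omega_r$, $N_p(0)\operatorname{sign}\hat N(0)\ge1/M$.

For (a), take all $p\in\mathcal P_M$ with $L(p)\in J$ and $|\hat N-N_p|\le\gamma/3$ on $i[-2M,2M]$. On $i\hat\Omega$ one has $|\hat N|\ge2\gamma/3$, so $|\arg(N_p/\hat N)|\le\pi/6$. The filter
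$$
W(s)=\hat N(-s)\Big(1+\frac{s}{2Mn}\Big)^{-n}
$$
satisfies $|\arg(WN_p)|\le\pi/6+1<\pi/2$ there. Hence Remark 8(a) applies.

Only finitely many intervals $J$ can occur, and $\hat\Omega$ and $\hat N$ range over compact sets determined by the known bounds. Choose the sensors and gains uniformly as in Remark 8(b). For each plant in the statement, the possible controllers then lie in finitely many compact families of stabilizing controllers. Their steady-state amplitudes in response to $d$ are therefore uniformly bounded.

The reference causes no steady-state error, because $\Omega_r\subset\hat\Omega$. For $\omega\in\Omega_d$, let $\hat\omega\in\hat\Omega$ be the corresponding frequency. By (11), the amplitudes of $e^{i\omega t}$ satisfy $-e_y=i(\omega-\hat\omega)\varpi_{\nu,\hat\omega}$. Together with $|\omega-\hat\omega|\le C\bar\varepsilon$, and $\hat\omega=\omega$ for $\omega\in\Omega_r$, this proves the remaining claims. ∎

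## 7 Example

The example in [1] has $\rho=1.5$, $a=8$, $q_0=2.5$, $q_1=-2$ and $z_0=1/2$. Its ramp reference and sinusoidal disturbance are covered by $\Omega=\{0,\pm\pi\}$ and $\nu=2$.

Fix any $M\ge14$. Consider all plants in $\mathcal P_M$ with $\rho=1.5$, $q_0\ge0$ and $a(z)\le14$ on $[0,1/2]$. The coefficient $q_1$ and the values of $a$ on $(1/2,1]$ are restricted only by $M$. Since $\sqrt{14/1.5}<\pi$, Sturm comparison gives $N_p(0)>0$. By Theorem 7, one controller regulates the whole family, although the largest number of unstable eigenvalues in it tends to infinity with $M$.

If instead $a=8$ is replaced by $a=6\pi^2$ in the original plant, then $N_p(0)=-1$. No controller (2) regulates both this plant and the original one. For $\Omega=\{\pm\pi\}$ the obstruction disappears, and one controller regulates all plants in $\mathcal P_M$ with $\rho=1.5$.

## 8 Concluding remarks

Given bounds on the coefficients and access to point sensors, the design needs only the diffusion length, the signal frequencies and at most one sign. No explicit bounds on $\delta(M)$, $n_0$ or the controller order are derived here. The nested low-gain loops may be slow, and the decay rate is not assigned, in contrast to backstepping. The admissible noise in (12) can be very small. For constant coefficients, the two-mode identification of [1] can be used instead of Section 4 to supply the data for Theorem 7. Quantitative versions of these results remain to be found.

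## Appendix A. Proof of Theorem 9

Choose $L_-<L_1<L_2<L_+$ and $\gamma>0$. Let $\mathcal Q$ consist of the plants with $q_0=q_1=0$ such that
$$
\|1/\rho-l^2\|_{C^1}\le\gamma,\qquad\|a/\rho\|_\infty\le\gamma
$$
for some $l\in[L_1,L_2]$. For small $\gamma$, the set $\mathcal Q$ lies in some $\mathcal P_M$ and all its lengths lie in $[L_-,L_+]$.

Consider any controller that stabilizes $\mathcal Q$. Define the linear functional $\Lambda_sh=D(s)(h'(1)-K(s)h)$. Then $\chi_p(s)=\Lambda_s\phi_p(\cdot,s)$ whenever $q_1=0$. The plant $(l^{-2},0,0,0)$ has the characteristic function $\chi_l(s)=\Lambda_s\cosh(l\sqrt s\,\cdot)$, which has no zero in $\mathbb C_+$. Hence
$$
F(s)=\int_{L_1}^{L_2}\frac{\partial_l\chi_l(s)}{\chi_l(s)}\,dl
$$
is an analytic logarithm of $\chi_{L_2}/\chi_{L_1}$ on $\mathbb C_+$, real on $[0,\infty)$.

Steps 1–3 show that $F(s)/\sqrt s\to L_2-L_1$ as $s\to+\infty$, *uniformly over all such controllers*. Step 4 then exhibits two plants that cannot both be stabilized. The constants in Steps 1 and 2 depend only on $L_1,L_2,\gamma$.

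**Step 1: a consequence of robustness.** Fix $s=i\omega$ with $\omega>0$, and put
$$
f(w)=\frac{\Lambda_s\cosh(w\,\cdot)}{(1+w)^3},\qquad\operatorname{Re}w\ge0 .
$$
For $l\in[L_1,L_2]$, write $k=l\sqrt s=\alpha(1+i)$ with $\alpha=l\sqrt{\omega/2}$. The claim is
$$
|f(w)|\le e^{B+(\operatorname{Re}w-\alpha)^+}|f(k)|,\qquad B=C(1+|\ln\omega|)\ge1.\tag{13}
$$

Since $|\cosh kz|^2=\sinh^2\alpha z+\cos^2\alpha z\ge ce^{2\alpha z}$, the function $\psi(z)=\cosh wz/\cosh kz$ satisfies
$$
\|\psi\|_{C^1}\le C(1+|w|+|k|)e^{(\operatorname{Re}w-\alpha)^+}.
$$
For $t\in\mathbb C$, let $h=\cosh kz+t\cosh wz$. Then
$$
\frac{h''}{h}=k^2+E,\qquad E=(w^2-k^2)\frac{t\psi}{1+t\psi}.
$$
Suppose that
$$
|t|\le t_*:=c\min(1,\omega)(1+|w|)^{-3}(1+|k|)^{-3}e^{-(\operatorname{Re}w-\alpha)^+}
$$
with small $c$. Then $|t\psi|\le1/2$ and $\|E\|_{C^1}\le\gamma\min(1,\omega)$. Define real coefficients by
$$
1/\rho=l^2+\operatorname{Im}E/\omega,\qquad a/\rho=-\operatorname{Re}E .
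$$
They give a plant $p\in\mathcal Q$ with $(s-a)/\rho=k^2+E$. Thus $h=(1+t)\phi_p(\cdot,s)$, and stability implies $\Lambda_sh\ne0$.

This holds for every complex $|t|\le t_*$, so $t_*|\Lambda_s\cosh(w\,\cdot)|<|\Lambda_s\cosh(k\,\cdot)|$. As $|1+w|\ge(1+|w|)/\sqrt2$, estimate (13) follows.

**Step 2: $F/\sqrt s$ is almost real on the imaginary axis.** By (13), $f$ is bounded on vertical strips in $\mathbb C_+$. The three-lines theorem shows that
$$
m(\alpha)=\ln\sup_{v\in\mathbb R}|f(\alpha+iv)|
$$
is convex. For $\alpha$ in $\mathcal I=\sqrt{\omega/2}\,[L_1,L_2]$ and $\alpha'\ge0$, estimate (13) gives
$$
m(\alpha)-B\le\ln|f(\alpha(1+i))|\le m(\alpha),\qquad m(\alpha')\le m(\alpha)+B+(\alpha'-\alpha)^+.\tag{14}
$$

Fix an integer $n_1>\max(4,4(L_2-L_1)/L_1)$. Divide $\mathcal I$ into $n=n_1\lceil\omega^{1/4}\rceil$ intervals of equal length $\vartheta$. Then $\vartheta\le C\omega^{1/4}$ and $4\vartheta<\min\mathcal I$. Put $\alpha_j=\min\mathcal I+j\vartheta$ and $w_j=\alpha_j(1+i)$. For $0\le j<n$, let $\beta_j\in\mathbb R$ be a subgradient of $m$ at $\alpha_j$, and define
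$$
g_j(w)=\frac{f(w_j+w)}{f(w_j)}e^{-\beta_jw},\qquad d_j=m(\alpha_{j+4})-2m(\alpha_j)+m(\alpha_{j-4})\ge0 .
$$
Convexity and (14) give
$$
g_j(0)=1,\qquad \ln|g_j(w)|\le B+d_j\ \text{ for }|w|\le4\vartheta,\qquad \ln|g_j(\vartheta(1+i))|\ge-B .
$$

The argument of $g_j$ is controlled by Backlund's device [18, §9.4]. The function
$$
t\mapsto\tfrac12\Big(g_j(t(1+i))+\overline{g_j(\bar t(1+i))}\Big)
$$
is analytic and bounded by $e^{B+d_j}$ for $|t|\le2\vartheta$, and it equals 1 at $t=0$. By Jensen's formula it has at most $(B+d_j)/\ln2$ zeros in $[0,\vartheta]$, where it equals $\operatorname{Re}g_j(t(1+i))$. On the corresponding segment $g_j$ does not vanish, and its argument changes by at most $\pi$ between consecutive zeros of its real part. The increment of $\ln f$ from $w_j$ to $w_{j+1}$ is therefore
$$
\beta_j\vartheta(1+i)+O(B+d_j).
$$

The sum of the $d_j$ telescopes. With $e_j=m(\alpha_{j+4})-m(\alpha_j)$, the second estimate in (14) yields
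$$
\sum_{j=0}^{n-1}d_j=\sum_{j=n-4}^{n-1}e_j-\sum_{j=-4}^{-1}e_j\le8B+16\vartheta .
$$
The total increment of $\ln f$ differs from $F(i\omega)$ by the bounded increment of $3\ln(1+w)$. Hence $F(i\omega)$ is a real multiple of $1+i$ up to an error $O(nB+\vartheta)$. Since $\sqrt{i\omega}$ is also a real multiple of $1+i$,
$$
\Big|\operatorname{Im}\frac{F(i\omega)}{\sqrt{i\omega}}\Big|\le b(\omega):=C\,\frac{(1+|\omega|^{1/4})(1+|\ln|\omega||)}{|\omega|^{1/2}}.\tag{15}
$$
By conjugation, (15) also holds for $\omega<0$.

**Step 3: passage to the real axis.** For each fixed controller, $K$ is bounded at infinity. Thus $\chi_l(s)=\frac12D(s)l\sqrt s\,e^{l\sqrt s}(1+o(1))$ as $|s|\to\infty$ in $\mathbb C_+$, uniformly in $l$. It follows that $F(s)=(L_2-L_1)\sqrt s+O(1)$. The function
$$
\Gamma(s)=F(s)/\sqrt s-(L_2-L_1)
$$
is therefore $O(|s|^{-1/2})$ both at zero and at infinity. These two bounds may depend on the controller, but they serve only to justify Cauchy's formula. For $s_1>0$ it gives
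$$
\Gamma(s_1)=\frac1{2\pi}\int_{\mathbb R}\frac{\Gamma(i\omega)}{s_1-i\omega}\,d\omega,\qquad 0=\frac1{2\pi}\int_{\mathbb R}\frac{\Gamma(i\omega)}{s_1+i\omega}\,d\omega .
$$
Subtract the conjugate of the second identity from the first and use (15) to obtain
$$
|\Gamma(s_1)|\le\frac1\pi\int_{\mathbb R}\frac{b(\omega)}{|s_1-i\omega|}\,d\omega .
$$
The right-hand side does not depend on the controller. It tends to zero as $s_1\to\infty$ by dominated convergence. Consequently, there is one $s_1>0$ such that every controller stabilizing $\mathcal Q$ has $F(s_1)>\ln3$, that is,
$$
\chi_{L_2}(s_1)>3\chi_{L_1}(s_1).\tag{16}
$$

**Step 4: two further plants.** Put
$$
h_1(z)=1-qz,\qquad h_2(z)=3\cosh(L_1\sqrt{s_1}z)-\cosh(L_2\sqrt{s_1}z)-h_1(z).
$$
Then $h_2(0)=1$ and $h_2'(0)=q$, and $h_2>0$ on $[0,1]$ for large $q$. Fix such a $q$. With $\rho=L_1^{-2}$, the plants
$$
p_1=(\rho,\ s_1,\ -q,\ 0),\qquad p_2=(\rho,\ s_1-\rho h_2''/h_2,\ q,\ 0)
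$$
have length $L_1$ and satisfy $\phi_{p_j}(\cdot,s_1)=h_j$. They do not depend on the controller. Choose $M$ such that $\mathcal P_M$ contains $\mathcal Q$, $p_1$ and $p_2$. If one controller stabilized all these plants, Lemma 4 would give
$$
0<\chi_{p_1}(s_1)+\chi_{p_2}(s_1)=\Lambda_{s_1}(h_1+h_2)=3\chi_{L_1}(s_1)-\chi_{L_2}(s_1),
$$
contradicting (16). ∎
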